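# Distributed Pareto Optimization over Switching Unbalanced Networks via Loss-Averse Penalty Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper presents a deterministic protocol for a Pareto optimal problem with local equality and inequality constraints. The weight matrices are only right stochastic and may switch in any way compatible with uniform connectivity. The agents have no identifiers and exchange only decision variables. An agent multiplies its step by a gain $K$ whenever its penalized cost exceeds a moving average of its past costs. For convex Lipschitz problems with bounded level sets, let $K$ exceed the ratio $\kappa$ by which the influence of an agent fluctuates. We prove consensus, asymptotic feasibility and polynomial decay of a time-averaged Pareto residual, without constraint qualifications. Under a Hölder error bound and suitable step lengths, the objective values converge to those of a Pareto optimal solution. Decay and convergence can both fail if $K<\kappa$. If the error bound holds and each objective has bounded level sets on the feasible set, the gain can be tuned online without knowledge of the network.**

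***Index Terms*— Distributed multi-agent optimization, Pareto optimality, switching networks, penalty methods. AMS subject classification: 90C25, 90C29.**

## I. Introduction

Consensus-based subgradient protocols allow networked agents to solve a convex problem while keeping their functions to themselves. To minimize the sum of the objectives, the standard protocols need doubly stochastic weights [2] or knowledge of out-degrees [3]. Agents that merely average what they receive produce a weight matrix that is only right stochastic.

If this matrix is fixed, the objectives are weighted by its left eigenvector [4], and the result is still Pareto optimal. Masubuchi, Wada, Fujisaki and Dabbene [1] treated local equality and inequality constraints in this setting. Their Theorem 1 gives consensus, together with feasibility and optimality in the sense of the limit inferior. Randomly varying networks are studied in [5]. Under general switching there is no common eigenvector, and the protocol of [1] can spend a positive fraction of the time at dominated points (Example 1).

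The known remedies enlarge the messages. With $N$ agents, Xie et al. [6] add $N$ epigraph variables. An auxiliary $N$-vector is also exchanged by Mai and Abed [7] for a fixed matrix, and by Liang, Song and Yuan [8] for smooth unconstrained problems under switching. All three require identifiers. A min-max formulation needs only one more variable [1], but its solutions are in general only weakly Pareto optimal. Anonymous broadcasting agents can estimate sums by randomization [10], but not deterministically [9].

This paper shows that Pareto optimality with positive weights remains attainable under switching, by a deterministic protocol with the same messages as in [1]. If a gain $K$ exceeds a network constant $\kappa$, the conclusions of [1, Theorem 1] hold for some positive weight vector, and we add a rate for the time-averaged residual. For a fixed matrix, any $K>1$ will do. Under an error bound and suitable step lengths, each objective value converges. With a further level-set condition, the agents need not know $\kappa$. To our knowledge, no earlier deterministic anonymous protocol has these guarantees under switching.

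Several ingredients are borrowed. The growing penalty is that of [1]. Weighting losses from a reference point more heavily than gains is the loss aversion of [11], and it resembles reference-point scalarization [12]. A comparison point that follows the iterates is used in the last-iterate analysis of [13]. The gain adaptation imitates high-gain adaptive control [14].

Section II states the problem, and Section III gives the protocol and the main theorem. The proof occupies Section IV. Section V shows by examples that the threshold $\kappa$ cannot be lowered and that the weights cannot be prescribed. Section VI contains concluding remarks.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $\langle\cdot,\cdot\rangle$ for the inner product. The vector of ones is $\mathbf 1_N$. The set $\mathbf P^N$ consists of the vectors in $\mathbf R^N$ with positive entries that sum to one.

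## II. Problem formulation

### A. Pareto optimal problem

Agent $i\in\mathcal A=\{1,\dots,N\}$ has an objective $f^i:\mathbf R^n\to\mathbf R$, a scalar constraint $g^i(x)\le0$ and a vector constraint $h^i(x)=0$. Put

$$G^i(x)=\max\{0,\,g^i(x),\,\|h^i(x)\|_\infty\},\qquad G=\sum_{i\in\mathcal A}G^i,\qquad X=\{x:G(x)=0\}.$$

*Problem 1:* Make the agents agree on a point of $X$ that is Pareto optimal for $f^1,\dots,f^N$.

For a weight vector $\pi$, let $f_\pi=\sum_i\pi^if^i$. Denote its minimum over $X$ by $f_{*\pi}$ and its set of minimizers by $X_{*\pi}$. If $\pi\in\mathbf P^N$, every point of $X_{*\pi}$ is Pareto optimal.

*Assumption 1:* Each $f^i$ and $g^i$ is convex and globally Lipschitz, and each $h^i$ is affine.

Let $L$ be a Lipschitz constant of all $f^i$ and $G^i$.

*Assumption 2:* $X\ne\emptyset$, and $\{x\in X:f_\pi(x)\le y\}$ is bounded for all $\pi\in\mathbf P^N$ and $y\in\mathbf R$.

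Both assumptions follow from those of [1].

### B. Switching network

At time $t$, agent $i$ sends $x_t^i\in\mathbf R^n$ and obtains only

$$\xi_t^i=\sum_{j\in\mathcal A}w_t^{ij}x_t^j. \tag{1}$$

*Assumption 3:* The matrices $W_t=(w_t^{ij})$ are nonnegative with $W_t\mathbf 1_N=\mathbf 1_N$. There are an integer $B\ge1$ and $\eta\in(0,1)$ such that all entries of $W_{t+B-1}\cdots W_t$ are at least $\eta$ for every $t$.

This covers the fixed matrix of [1]. It also covers uniformly jointly strongly connected graphs with self-loops and positive weights bounded away from zero [8, Proposition 1]. Our arguments concern the realized sequence $\{W_t\}$, which may therefore depend on the states of the agents.

A product of $B$ consecutive matrices contracts the diameter of any $N$ vectors by the factor $1-\eta$. Hence the rows of $W_s\cdots W_t$ tend, as $s\to\infty$, to a common vector $p_t\in\mathbf P^N$, and

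$$p_t^\top=p_{t+1}^\top W_t,\qquad p_t^i\ge\eta. \tag{2}$$

The entry $p_t^i$ is the influence of agent $i$ at time $t$. Define

$$\underline p^i=\inf_tp_t^i,\qquad \kappa=\max_{i\in\mathcal A}\frac{\sup_tp_t^i}{\underline p^i}.$$

Then $1\le\kappa\le1/\eta$. A fixed matrix has $\kappa=1$, however unbalanced it is.

## III. Distributed optimization protocol

*Assumption 4:* The step lengths are $a_t=t^{-k}$, $b_t=t^{-l}$ and $\beta_t=t^{-m}$, where

$$0<l<k\le m<1,\qquad m+2l-k>1.$$

For $m=k$, this reads $1/2<l<k<1$. Define the penalized costs

$$\psi_t^i=f^i+\rho_tG^i,\qquad \rho_t=b_t/a_t .$$

Fix $K\ge1$. We consider a *fixed gain*, for which $K_t=K$, and an *adaptive gain*, for which $K_t=K+\log t$.

*Protocol 1:* Agent $i$ starts from any $x_1^i$ with $\theta_1^i=U_1^i=0$, and repeats the following for $t=1,2,\dots$

1) Send $x_t^i$, obtain $\xi_t^i$, and set $e_t^i=\psi_t^i(\xi_t^i)-\theta_t^i$.

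2) Select the gain
$$\gamma_t^i=\begin{cases}\min\{K+U_t^i,\,K_t\}&\text{if }e_t^i>0,\\ 1&\text{if }e_t^i\le0.\end{cases}$$

3) With $u_t^i\in\partial f^i(\xi_t^i)$ and $v_t^i\in\partial G^i(\xi_t^i)$, update
$$x_{t+1}^i=\xi_t^i-\gamma_t^i(a_tu_t^i+b_tv_t^i), \tag{3}$$
$$\theta_{t+1}^i=\theta_t^i+\beta_te_t^i,\qquad U_{t+1}^i=U_t^i+\beta_t\max\{e_t^i,0\}. \tag{4}$$

*Remark 1:* The reference $\theta_t^i$ is a moving average of the agent's own penalized costs, and it is never transmitted. With the fixed gain, $U_t^i$ plays no role and $\gamma_t^i\in\{1,K\}$. If $K>\kappa$, the extra weight that an agent puts on a loss outweighs any change in its influence. This is what stops the network from trading the objectives back and forth.

The gains never exceed $\bar K$, where $\bar K=K$ for the fixed gain and $\bar K=K+\sup_{i,t}U_t^i$ for the adaptive gain. When $\bar K$ is finite, define the compact set

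$$\Pi=\{\pi\in\mathbf P^N:\pi^i\ge\underline p^i/\bar K,\ i\in\mathcal A\}$$

and the Pareto residual

$$r_t=\sum_{i}G^i(\xi_t^i)+\min_{\pi\in\Pi}\max\Big\{0,\ \sum_i\pi^if^i(\xi_t^i)-f_{*\pi}\Big\}.$$

The next assumption is not needed for part (i) of the theorem.

*Assumption 5:* For each bounded set there are $C>0$ and $\nu\in(0,1]$ such that $\operatorname{dist}(x,X)\le C\,G(x)^\nu$ on that set.

It holds with $\nu=1$ if the $g^i$ are polyhedral, or if some feasible point has $g^i<0$ for all $i$ [15]. By the Łojasiewicz inequality, it holds whenever the $g^i$ are semialgebraic [16, Section 2.6].

**Theorem 1:** Let Assumptions 1–4 hold, and let the initial values be arbitrary.

(i) Suppose that the gain is fixed and $K>\kappa$. Then, for all $i,j\in\mathcal A$,

$$\lim_{t\to\infty}(\xi_t^i-\xi_t^j)=0, \tag{5}$$

$$\lim_{t\to\infty}G^i(\xi_t^i)=0, \tag{6}$$

$$\frac1T\sum_{t=T}^{2T-1}r_t\le CT^{-\omega}\quad(T\ge1),\qquad \omega=\min\Big\{\frac{1-k}2,\ 1-m,\ k-l\Big\}. \tag{7}$$

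The constant $C$ depends on $\{W_t\}$ only through $B$, $\eta$ and $\kappa$. Moreover, for some $\pi\in\Pi$,

$$\liminf_{t\to\infty}\sum_i\pi^if^i(\xi_t^i)=f_{*\pi}. \tag{8}$$

(ii) Suppose in addition that Assumption 5 holds. Then there are $\pi\in\Pi$ and $x_*\in X_{*\pi}$ such that $\theta_t^i\to f^i(x_*)$ for all $i$. If $m=k$, then also

$$\lim_{t\to\infty}f^i(\xi_t^i)=f^i(x_*),\qquad \lim_{t\to\infty}\operatorname{dist}(\xi_t^i,X_{*\pi})=0,\qquad i\in\mathcal A. \tag{9}$$

If Assumption 5 holds with $\nu=1$, the entry $k-l$ can be deleted from $\omega$.

(iii) Suppose that the gain is adaptive, with any $K\ge1$. Let Assumption 5 hold, and let each $f^i$ have bounded level sets on $X$. Then $\bar K<\infty$, and the conclusions of (i) and (ii) hold, except that $C$ in (7) may depend on the sequence $\{W_t\}$.

*Proof:* See Section IV. ∎

*Remark 2:* For small $\epsilon>0$, the choice $(l,k,m)=(\frac25+\epsilon,\frac35,\frac45)$ gives $\omega=\frac15-\epsilon$. If $\nu=1$, the choice $(\frac13+2\epsilon,\frac13+3\epsilon,\frac23)$ gives $\omega=\frac13-\frac32\epsilon$. Under the restriction $m=k$ needed for (9), the corresponding exponents approach $1/6$ and $1/4$.

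*Remark 3:* For a fixed matrix and a fixed gain, $\Pi$ shrinks to the left eigenvector used in [1] as $K\downarrow1$. If some $f^i$ is strictly convex, (9) says that all $\xi_t^i$ converge to $x_*$.

## IV. Proof of Theorem 1

The three cases are treated together. The symbols $C$ and $c$ denote positive constants that do not depend on time and may change from line to line. For the fixed gain, they depend on the network only through $B$, $\eta$ and $\kappa$.

Fix $\mu$ with $1-m<\mu<2l-k$. Since $K_t$ grows at most logarithmically,

$$K_t^2\rho_tb_t\le Ct^{-\mu},\qquad K_t/\rho_t\to0. \tag{10}$$

We use the following form of Chung's lemma [17].

*Lemma 1:* Let $\alpha_t=ct^{-q}$ with $0<q<1$, and let $s\ge0$. If $y_t\ge0$ and $y_{t+1}\le(1-\alpha_t)y_t+C\alpha_tt^{-s}$ for large $t$, then $y_t=O(t^{-s})$.

*Proof:* For large $t$ we have $\alpha_t\le1$ and $(t+1)^{-s}\ge(1-\alpha_t/2)t^{-s}$. Hence a bound $y_t\le Mt^{-s}$ with $M\ge2C$ passes from $t$ to $t+1$. ∎

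### A. Proof of consensus

Define

$$\bar x_t=\sum_ip_t^ix_t^i,\qquad \lambda_t^i=p_{t+1}^i\gamma_t^i,\qquad \Lambda_t=\sum_i\lambda_t^i .$$

Then $\lambda_t^i\ge\underline p^i\ge\eta$ and $1\le\Lambda_t\le\min\{K_t,\bar K\}$.

*Lemma 2:* For all $i$ and $t$,

$$\|\xi_t^i-\bar x_t\|+\|\bar x_{t+1}-\bar x_t\|\le CK_tb_t. \tag{11}$$

Moreover, for every $z\in\mathbf R^n$,

$$\|\bar x_{t+1}-z\|^2\le\|\bar x_t-z\|^2-2a_t\sum_i\lambda_t^i\big(\psi_t^i(\xi_t^i)-\psi_t^i(z)\big)+Ca_tt^{-\mu}. \tag{12}$$

*Proof:* The vector $s_t^i=u_t^i+\rho_tv_t^i$ is a subgradient of $\psi_t^i$ at $\xi_t^i$, and $\|s_t^i\|\le2L\rho_t$. The step in (3) thus has length at most $2LK_tb_t$. The diameter $\delta_t$ of $\{x_t^i\}_{i\in\mathcal A}$ therefore satisfies

$$\delta_{t+B}\le(1-\eta)\delta_t+4LBK_{t+B}b_t .$$

Since $K_{t+B}/K_t$ and $b_{t+B}/b_t$ tend to one, induction gives $\delta_t\le CK_tb_t$. Both $\xi_t^i$ and $\bar x_t$ lie in the convex hull of the $x_t^j$. By (2),

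$$\bar x_{t+1}=\bar x_t-a_t\sum_i\lambda_t^is_t^i ,$$

and (11) follows.

To obtain (12), expand the square and use

$$\langle s_t^i,\bar x_t-z\rangle\ge\psi_t^i(\xi_t^i)-\psi_t^i(z)-2L\rho_t\delta_t .$$

The remaining terms are at most $CK_t^2b_t^2$, which is at most $Ca_tt^{-\mu}$ by (10). ∎

Inequality (11) proves (5).

### B. Boundedness

Let $\Pi_0=\{\pi\in\mathbf P^N:\pi^i\ge\eta/K\}$ for the fixed gain, and let $\Pi_0$ be the closure of $\mathbf P^N$ for the adaptive gain. This set is compact and contains $\lambda_t/\Lambda_t$. For each $\pi\in\Pi_0$, the level sets of $f_\pi$ on $X$ are bounded. In case (iii) this follows from $f_\pi\ge\min_if^i$.

*Lemma 3:* The sequence $\{\bar x_t\}$ is bounded. The sets $X_{*\pi}$, $\pi\in\Pi_0$, are nonempty and lie in one ball, and $f_{*\pi}$ is continuous on $\Pi_0$.

*Proof:* Fix $x_0\in X$. We claim that there is $R>0$ such that

$$f_\pi(x)-f_\pi(x_0)+R\,G(x)\ge1\qquad\text{if }\pi\in\Pi_0,\ \|x-x_0\|\ge R. \tag{13}$$

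Otherwise, for each integer $j\ge1$, the inequality with $R=j$ fails at some $(\pi_j,x_j)$. Along a subsequence, $\pi_j\to\pi$ and $q_j=(x_j-x_0)/\|x_j-x_0\|\to q$. For $0<\tau\le j$, convexity gives

$$f_{\pi_j}(x_0+\tau q_j)-f_{\pi_j}(x_0)+jG(x_0+\tau q_j)\le\tau/j .$$

Letting $j\to\infty$, we find $x_0+\tau q\in X$ and $f_\pi(x_0+\tau q)\le f_\pi(x_0)$ for every $\tau>0$. This contradicts the boundedness of the level set, so (13) holds.

By (13), $f_{*\pi}$ is the minimum of $f_\pi$ over the compact set $\{x\in X:\|x-x_0\|\le R\}$, and all minimizers lie there. This proves the statements about $X_{*\pi}$ and $f_{*\pi}$.

For large $t$ we have $\eta\rho_t/K_t\ge R$. If also $\|\bar x_t-x_0\|\ge R$, then (10), (11) and (13) with $\pi=\lambda_t/\Lambda_t$ yield

$$\sum_i\lambda_t^i\big(\psi_t^i(\xi_t^i)-f^i(x_0)\big)\ge1-Ct^{-\mu}.$$

For large $t$, (12) then gives $\|\bar x_{t+1}-x_0\|\le\|\bar x_t-x_0\|$. The increments of $\bar x_t$ are bounded by (11), so $\{\bar x_t\}$ is bounded. ∎

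### C. Proof of feasibility

Put $d_t=\operatorname{dist}(\bar x_t,X)$ and $\bar G_t=\sum_iG^i(\xi_t^i)$. By (11), $|\bar G_t-G(\bar x_t)|\le CK_tb_t$. Taking the projection of $\bar x_t$ onto $X$ as $z$ in (12), we obtain

$$d_{t+1}^2\le d_t^2-2\eta b_t\bar G_t+2L\Lambda_ta_td_t+Ca_tt^{-\mu}. \tag{14}$$

*Lemma 4:* We have $d_t\to0$. Moreover, $K_td_t\le Ct^{-\sigma}$ for some $\sigma\in[0,\mu+m-1]$, where $\sigma=0$ in case (i) and $\sigma>0$ under Assumption 5.

*Proof:* Fix $\epsilon>0$. By compactness, $G(\bar x_t)$ is bounded away from zero over the times with $d_t\ge\epsilon$. Since $K_ta_t/b_t\to0$, (14) gives $d_{t+1}^2\le d_t^2-c_\epsilon b_t$ at all large such times, with $c_\epsilon>0$. As $\sum b_t=\infty$ and $d_{t+1}-d_t\to0$, it follows that $\limsup d_t\le\epsilon$. Hence $d_t\to0$, and the bound with $\sigma=0$ holds for the fixed gain.

Under Assumption 5 we may decrease $\nu$ so that $q=1/(2\nu)\ge1$. Then $G(\bar x_t)\ge c\,d_t^{2q}$, and (14) implies

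$$d_{t+1}^2\le d_t^2-cb_td_t^{2q}+CK_ta_t .$$

Let $\tau_t=t^{-s}$ with $0<sq<k-l$. We have $d_t^{2q}\ge\tau_t^{q-1}(d_t^2-\tau_t)$ and $K_ta_t\le Cb_t\tau_t^q$. Lemma 1 with $\alpha_t=cb_t\tau_t^{q-1}$ gives $d_t^2=O(t^{-s})$. Any positive $\sigma<\min\{s/2,\ \mu+m-1\}$ is then admissible. ∎

This proves (6). From now on, $\sigma$ is the number in Lemma 4.

### D. Variation of the references

We compare $\bar x_t$ with its own moving average,

$$z_1=\bar x_1,\qquad z_{t+1}=(1-\beta_t)z_t+\beta_t\bar x_{t+1}.$$

The sequence $\{z_t\}$ is bounded. The next lemma shows that $z_t$ nearly meets the references of all agents at once.

*Lemma 5:* The references $\theta_t^i$ are bounded, $G(z_t)\to0$, and

$$\varepsilon_t:=\max_i\max\{0,\ \psi_t^i(z_t)-\theta_t^i\}\le Ct^{m-1-\sigma}. \tag{15}$$

*Proof:* Let $y_1=0$ and

$$y_{t+1}=(1-\beta_t)y_t+\beta_t\max\{\bar G_t,\,G(\bar x_{t+1})\}.$$

Since $\beta_1=1$, convexity and Lemma 3 give, for $t\ge2$,

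$$G(z_t)\le y_t,\qquad -C\le\theta_t^i\le C+\rho_ty_t. \tag{16}$$

By (10) and (11), the maximum in the recursion is at most $\bar G_t+Ct^{-\mu}/\rho_t$.

Put $Y_t=y_t+\beta_td_t^2/(2\eta b_t)$. The ratio $\beta_t/b_t$ is nonincreasing and at most $1/\rho_t$. Hence (14) and Lemma 4 yield

$$Y_{t+1}\le(1-\beta_t)Y_t+\frac{\beta_t^2d_t^2}{2\eta b_t}+C\beta_t\frac{t^{-\sigma}}{\rho_t}\le(1-\beta_t)Y_t+C\beta_t\frac{t^{-\sigma}}{\rho_t}.$$

By Lemma 1, $\rho_ty_t\le Ct^{-\sigma}$. With (16), this proves the first two statements.

Next, convexity, (10) and (11) give

$$\psi_{t+1}^i(z_{t+1})\le(1-\beta_t)\psi_t^i(z_t)+\beta_t\psi_t^i(\xi_t^i)+C\beta_tt^{-\mu}+(\rho_{t+1}-\rho_t)G(z_{t+1}).$$

Since $\rho_{t+1}-\rho_t\le\rho_t/t$ and $\sigma\le\mu+m-1$, the last two terms are at most $Ct^{-1-\sigma}$. Subtracting $\theta_{t+1}^i=(1-\beta_t)\theta_t^i+\beta_t\psi_t^i(\xi_t^i)$, we get

$$\varepsilon_{t+1}\le(1-\beta_t)\varepsilon_t+C\beta_tt^{m-1-\sigma}.$$

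Lemma 1 gives (15). ∎

Let $D_t=\|\bar x_t-z_t\|^2$. For a constant vector $\zeta\in\mathbf R^N$, define

$$V_t=\frac{\beta_t}{2a_t}D_t+\sum_i\zeta^i\theta_t^i .$$

This sequence is bounded by Lemmas 3 and 5. Because $z_t$ moves toward $\bar x_{t+1}$,

$$(1+\beta_t)D_{t+1}=(1+\beta_t)(1-\beta_t)^2\|\bar x_{t+1}-z_t\|^2\le\|\bar x_{t+1}-z_t\|^2 .$$

Apply (12) with $z=z_t$, use $\psi_t^i(\xi_t^i)-\psi_t^i(z_t)\ge e_t^i-\varepsilon_t$, and multiply by the nonincreasing factor $\beta_t/(2a_t)$. Together with (4) and (15), this gives the key inequality

$$V_{t+1}+\frac{\beta_t^2}{2a_t}D_{t+1}\le V_t-\beta_t\sum_i(\lambda_t^i-\zeta^i)e_t^i+CK_tt^{-1-\sigma}. \tag{17}$$

*Lemma 6:* In all three cases, $\bar K<\infty$ and

$$\sum_{t=T}^{2T-1}\beta_t\|e_t\|_1\le C\qquad(T\ge1). \tag{18}$$

In cases (ii) and (iii), $\sum_{t=1}^\infty\beta_t\|e_t\|_1<\infty$.

*Proof:* For the fixed gain, choose $\zeta^i=(K+\kappa)\underline p^i/2$. If $e_t^i>0$, then $\lambda_t^i\ge K\underline p^i$. If $e_t^i\le0$, then $\lambda_t^i\le\kappa\underline p^i$. In both situations,

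$$(\lambda_t^i-\zeta^i)e_t^i\ge\frac{\eta(K-\kappa)}2|e_t^i| .$$

Summing (17) proves (18). If $\sigma>0$, the last term of (17) is summable, and so is $\beta_t\|e_t\|_1$.

For the adaptive gain, choose $\zeta^i=2$ and put $Z_T^i=\sum_{t\le T}\beta_t(\lambda_t^i-2)e_t^i$. Since $\sigma>0$, (17) gives $\sum_iZ_T^i\le C$. When $e_t^i\le0$ we have $\lambda_t^i\le1$, and therefore

$$Z_T^i\ge\sum_{t\le T}\beta_t\max\{-e_t^i,0\}-2U_{T+1}^i. \tag{19}$$

Thus $Z_T^i$ is bounded below if $U_t^i$ is bounded.

If $U_t^i$ is unbounded, then $\min\{K+U_t^i,K_t\}\to\infty$. Eventually $(\lambda_t^i-2)e_t^i\ge|e_t^i|$ for either sign of $e_t^i$, and so $Z_T^i\to\infty$. As the sum over $i$ is bounded above, this cannot happen for any agent.

Hence all $U_t^i$ are bounded and $\bar K<\infty$. The positive parts of $\beta_te_t^i$ are summable by (4), and the negative parts are summable by (19). ∎

### E. Proof of convergence

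Let $M=\lfloor T^{(1+k)/2}\rfloor$. Divide $\{T,\dots,2T-1\}$ into blocks of consecutive integers whose lengths lie in $[M,2M)$. For a block $I$, define

$$A_I=\sum_{t\in I}a_t\Lambda_t\ge cMT^{-k},\qquad \pi_I=\frac1{A_I}\sum_{t\in I}a_t\lambda_t\in\Pi,\qquad E_I=\sum_{t\in I}\beta_t\|e_t\|_1 .$$

Take $z\in X_{*\pi_I}$ and sum (12) over $I$. By Lemma 3,

$$\frac1{A_I}\sum_{t\in I}a_t\langle\lambda_t,\theta_t+e_t\rangle-f_{*\pi_I}\le C\Big(\frac{T^k}M+T^{-\mu}\Big).$$

For $s,t\in I$, (4) gives $\|\theta_t-\theta_s\|_1\le E_I$. Also $a_t\lambda_t^i/A_I\le C/M$. Consequently, for every $s\in I$,

$$\langle\pi_I,\theta_s\rangle-f_{*\pi_I}\le Q_I:=C\Big(\frac{T^k}M+T^{-\mu}\Big)+E_I+\frac CM\sum_{t\in I}\|e_t\|_1. \tag{20}$$

By (18), $\sum_IE_I\le C$ and $\sum_{t=T}^{2T-1}\|e_t\|_1\le CT^m$. With $\omega_0=\min\{(1-k)/2,\ 1-m\}$, it follows that

$$\frac1T\sum_I|I|\,Q_I\le C\Big(\frac{T^k}M+T^{-\mu}+\frac MT+T^{m-1}\Big)\le CT^{-\omega_0}. \tag{21}$$

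*Proof of (7):* Since $f^i(\xi_s^i)\le\theta_s^i+e_s^i$, the second term of $r_s$ is at most $Q_I+\|e_s\|_1$ for $s\in I$. Its average is thus $O(T^{-\omega_0})$. For the first term, sum (14) and use $\Lambda_t\le\bar K$:

$$\frac1T\sum_{t=T}^{2T-1}\bar G_t\le C(T^{l-1}+T^{l-k})\le CT^{l-k}.$$

This proves (7).

If $\nu=1$, then $d_t\le C(\bar G_t+K_tb_t)$. For large $t$, the third term on the right of (14) is then at most $\eta b_t\bar G_t+Ca_tt^{-\mu}$. The average of $\bar G_t$ becomes $O(T^{l-1}+T^{-\mu})=O(T^{m-1})$, so (7) holds with $\omega_0$ in place of $\omega$.

*Proof of (8):* By (7), $r_t\to0$ along a subsequence. Along a further subsequence, the weights attaining the minimum in $r_t$ converge to some $\pi\in\Pi$. By the continuity of $f_{*\pi}$ and the boundedness of the iterates, the left side of (8) is at most $f_{*\pi}$. The reverse inequality follows from (11) and $d_t\to0$.

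*Convergence of the references:* In cases (ii) and (iii), Lemma 6 shows that $\theta_t$ has a limit $\theta_\infty$. By (21), we can choose a block for each $T$ so that $Q_I\to0$. Passing to a subsequence in (20), we find $\pi\in\Pi$ with

$$\langle\pi,\theta_\infty\rangle\le f_{*\pi}.$$

Let $x_*$ be any accumulation point of $\{z_t\}$. By Lemma 5, $x_*\in X$ and $f^i(x_*)\le\theta_\infty^i$ for every $i$. Therefore

$$f_{*\pi}\le f_\pi(x_*)\le\langle\pi,\theta_\infty\rangle\le f_{*\pi}.$$

All entries of $\pi$ are positive, so

$$x_*\in X_{*\pi},\qquad f^i(x_*)=\theta_\infty^i,\quad i\in\mathcal A. \tag{22}$$

*Proof of (9):* Let $m=k$. With $\zeta=0$, inequality (17) and Lemma 6 give

$$D_{t+1}+\beta_tD_{t+1}\le D_t+\chi_t$$

for a summable sequence $\chi_t\ge0$. Hence $D_t$ converges and $\sum\beta_tD_{t+1}<\infty$. Since $\sum\beta_t=\infty$, the limit is zero. By (11), $\xi_t^i-z_t\to0$. Every accumulation point of the bounded sequence $\{\xi_t^i\}$ thus satisfies (22), which proves (9) and finishes the proof of Theorem 1. ∎

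## V. Examples

*Example 1 (the threshold $\kappa$ cannot be lowered):* Use a fixed gain with $1\le K<\kappa$, and choose $\alpha>1$ with $\alpha K<\kappa$. Let $N=n=2$, with no constraints and

$$f^1(x)=\alpha^{-1}|x_1|+\alpha|x_2|,\qquad f^2(x)=|x_1-1|+|x_2-1|.$$

Let $W_t=\mathbf 1_2p_t^\top$, where $p_t$ equals $p'=(\kappa,1)^\top/(\kappa+1)$ or $p''=(1,\kappa)^\top/(\kappa+1)$. Both agents obtain the same $\xi_t$, and each of its coordinates moves by at most $\alpha Ka_t$ per step.

Put $c=(\kappa/\alpha-K)/(\kappa+1)>0$. Whatever gains are selected, the following holds:

- Under $p'$, each nonzero coordinate takes a step of at least $ca_t$ in the direction of zero.
- Under $p''$, each coordinate below one increases by at least $ca_t$.

Alternate between the two weights. Hold $p'$ until the step lengths $a_t$ add up to $1/c$, and hold $p''$ until they add up to $\tau=1/(2\alpha K)$. Eventually every $p'$ phase ends within $o(1)$ of the origin. During the second half of every $p''$ phase, $\xi_t$ then lies within $o(1)$ of the square $[c\tau/2,\,1/2]^2$. These times form a fraction of $\{T,\dots,2T-1\}$ that is bounded away from zero for large $T$.

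At each point of the square, the displacement $(c\tau/2)(1,-1/\alpha)$ lowers both objectives by $(c\tau/2)(1-1/\alpha)$. Hence (7) and (9) both fail. For $K=1$, the update in this example is exactly that of [1].

*Example 2 (the weights cannot be prescribed):* This is a symmetry argument of the kind used in [9]. Let $N=3$ and $n=1$, and let every row of $W_t$ be $(\frac12,\frac14,\frac14)$. Consider the two unconstrained problems

$$(f^1,f^2,f^3)=(|x|,\,|x-1|,\,|x-1|)\quad\text{and}\quad(|x-1|,\,|x|,\,|x|).$$

Suppose that each message is one and the same deterministic function of $t$, the agent's own functions and its past values of $\xi^i$. In both problems, $\xi_t^i$ is the midpoint of the messages of the two types of agent. By induction, the two problems generate the same sequence $\{\xi_t^i\}$. The sums $f^1+f^2+f^3$, however, are minimized at $1$ and at $0$, respectively. No such protocol can therefore guarantee equal weights, and the vector $\pi$ in Theorem 1 must be allowed to depend on the instance.

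## VI. Conclusions

We have shown that anonymous agents exchanging only decision variables can solve a constrained convex Pareto optimal problem over a uniformly connected switching unbalanced network. Each agent compares its cost with a moving reference and takes a larger step when it is worse off. Under the Lipschitz and level-set assumptions, a gain above $\kappa$ yields consensus, asymptotic feasibility and a rate for the averaged residual. An error bound yields convergence of the objective values when $m=k$. Together with bounded level sets of each objective, it also permits online tuning of the gain.

The rate concerns time averages, and its exponent is below the $1/2$ of the centralized subgradient method. We do not know whether this loss is necessary, whether (9) holds without an error bound, or what happens at $K=\kappa$.
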